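\documentclass[final,reqno]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{remark}{Remark}[section]

\title{An Edge-Length Approach to the Analysis of a Graph-Partitioning
Model for Semi-supervised Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering method is easier to use if it needs only an upper bound $d$ on
the number of clusters. Liu, Liu, Ng, and Zhang introduced a continuous
optimization model of this kind. They proved that its global minimizers have
at most $d$ clusters, and exactly $d$ when a balancing parameter $\beta$ is
small. Their proofs rely on the Laplacian spectra of subgraphs. In this work,
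we give proofs that take one paragraph each and use no eigenvalues. The upper
bound comes from restoring a single edge. The lower bound comes from a
dimension count, which also gives the explicit condition $\beta<1/(2pn^3)$,
where $n$ is the number of data points and $p$ is the must-link weight. This
condition does not depend on the similarities. We then derive the must-link
guarantee under the sharp condition $\beta p>1$, instead of $\beta p>2$, and
obtain the finite termination of the associated algorithm from one chain of
inequalities.
\end{abstract}

\section{Introduction}
Clustering divides a dataset into groups of similar objects. A common way to
do so is to record the similarities in a weighted graph and then partition
the graph.

Spectral clustering~\cite{vL} embeds the vertices by means of Laplacian
eigenvectors and groups the embedded points in a second step. The constrained
Laplacian rank method~\cite{NWJH} avoids the second step by learning a graph
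whose connected components are the clusters. Both take the number of clusters
as an input. In semi-supervised clustering, one is also given must-link
constraints, that is, pairs of points that have to stay together.

Liu, Liu, Ng, and Zhang~\cite{LLNZ} proposed a model that accommodates such
constraints and takes only an overestimate $d$ of the number of clusters. Its
variables are a matrix $Z$ that selects edges and an $n\times d$ matrix $H$
with orthonormal columns. We regard the description of its global minimizers
in~\cite[Theorems 2.3 and 2.4]{LLNZ} as the main result of that paper. The
proof occupies Appendices B and C there. It follows the Laplacian rank along
a chain of graphs, applies the Rayleigh--Ritz theorem and Weyl's inequality,
rounds the minimizer, and minimizes the smallest positive eigenvalue over all
subgraphs. We know of no other proof.

In this paper, we prove the same result without these tools. We view the rows
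of $H$ as positions of the vertices. An optimal $Z$ keeps the short edges and
removes the long ones, and the cutoff length does not involve the
similarities. No edge is longer than $\sqrt2$, so a large cutoff keeps every
edge. A small cutoff confines each component to a small ball, and fewer than
$d$ small balls cannot contain all the rows of $H$. Finally, if there are more
than $d$ components, restoring one edge improves the objective. For
completeness, we also prove the other theorems of~\cite{LLNZ}, including the
must-link guarantee and the convergence theorem. The latter needs a proviso
on the initial point that is implicit in~\cite{LLNZ}; see
Remark~\ref{rem:init}.

The ingredients are known. Writing a Laplacian trace in terms of squared
distances between rows is standard~\cite{vL}, and it is used for related
models in~\cite{NWJH} and~\cite[Section 2.2]{Car}. The fact that the rows of
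$H$ cannot concentrate along fewer than $d$ directions is the isotropy
principle used by Lee, Oveis Gharan, and Trevisan~\cite[Section 1.1]{LOT}; see
also Hofmeyr~\cite[Corollary 7]{Hof}. Summing differences along paths is the
usual way to relate Laplacian eigenvalues to the diameter~\cite{Moh}. Our
contribution is to combine these ideas with the optimality of $Z$, so that the
spectral analysis becomes unnecessary. No result of the cited papers is
assumed below.

\subsection{Notations}
The similarity matrix $A\in\R^{n\times n}$ is symmetric and nonnegative. For
any symmetric nonnegative $W$, the graph of $W$ has vertices $1,\dots,n$ and
an edge wherever $W_{ij}>0$. We write $c(W)$ for its number of connected
components and $\LL(W)=\operatorname{Diag}(W\mathbf 1)-W$ for its Laplacian,
where $\mathbf 1$ is the all-ones vector. The Hadamard product is denoted by
$\circ$, and $\sign(\cdot)$ and $\lceil\cdot\rceil$ act entrywise. A matrix is
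\emph{binary} if its entries lie in $\{0,1\}$. The $i$th coordinate vector is
$e_i$, the norm $\|\cdot\|$ is Euclidean, and $\sum_{i,j}$ runs over all
ordered pairs.

\subsection{Organization}
Section~\ref{sec:model} recalls the model and contains the new proof of the
main result. Section~\ref{sec:alg} treats the algorithm, and
Section~\ref{sec:end} concludes. Each theorem has the same number as its
counterpart in~\cite{LLNZ}.

\section{An edge-length approach to the continuous optimization model}
\label{sec:model}
In this section, we write the objective as a sum over edges and then read off
the properties of its minimizers.

\subsection{Model formulation and edge lengths}
Fix an integer $1\le d\le n$ and parameters $\beta>0$ and $p\ge1$. The
must-link constraints form a symmetric set $\cJ$ of pairs of distinct
vertices, with $A_{ij}>0$ on $\cJ$. Put $p_{ij}=p$ for $(i,j)\in\cJ$ and
$p_{ij}=1$ otherwise, and let $\bar A_{ij}=p_{ij}A_{ij}$. With
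\begin{align*}
\cZ&=\{Z\in[0,1]^{n\times n}\mid Z=Z^\top,\ Z_{ij}=0\text{ whenever }A_{ij}=0\},\\
\cH&=\{H\in\R^{n\times d}\mid H^\top H=I_d\},
\end{align*}
the model of~\cite{LLNZ} is
\begin{equation}\label{CP}\tag{CP}
\min_{Z\in\cZ,\ H\in\cH}\
f(Z,H):=\tr\bigl(H^\top\LL(A\circ Z)H\bigr)-\beta\tr(\bar AZ).
\end{equation}
Its restriction to binary $Z$ is called (MIP). The output clusters are the
components of the graph of $Z$.

Expanding the definition of $\LL$ gives, for $Z\in\cZ$ and $x\in\R^n$,
\begin{equation}\label{eq:quad}
x^\top\LL(A\circ Z)x=\frac12\sum_{i,j}A_{ij}Z_{ij}(x_i-x_j)^2 .
\end{equation}
Thus $\LL(A\circ Z)$ is positive semidefinite, and its kernel consists of the
vectors that are constant on each component. In particular,
\begin{equation}\label{eq:rank}
\rk\LL(A\circ Z)=n-c(Z),\qquad \rk\LL(A)=n-c(A).
\end{equation}
Let $h_i=H^\top e_i\in\R^d$ be the $i$th row of $H$. We call $\|h_i-h_j\|$ the
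\emph{length} of the edge $(i,j)$. Summing~\eqref{eq:quad} over the columns of
$H$ yields
\begin{equation}\label{eq:edge}
f(Z,H)=\sum_{i,j}g_{ij}Z_{ij},\qquad
g_{ij}=g_{ij}(H):=A_{ij}\Bigl(\tfrac12\|h_i-h_j\|^2-\beta p_{ij}\Bigr).
\end{equation}

\begin{lemma}\label{lem}
Fix $H\in\cH$.

\textnormal{(a)} A matrix $Z\in\cZ$ minimizes $f(\cdot,H)$ over $\cZ$ if and
only if $Z_{ij}=0$ wherever $g_{ij}>0$ and $Z_{ij}=1$ wherever $g_{ij}<0$.

\textnormal{(b)} We have $g_{ij}\le(1-\beta p_{ij})A_{ij}$ for all $i,j$.
\end{lemma}

\begin{proof}
(a) These conditions say that each term of~\eqref{eq:edge} is minimal. They
can be met simultaneously in $\cZ$, because $g$ is symmetric and vanishes
wherever $A$ does.

(b) The columns of $H$ are orthonormal, so
$\|h_i-h_j\|^2=\|H^\top(e_i-e_j)\|^2\le\|e_i-e_j\|^2\le2$.
\end{proof}

\subsection{Model analysis}
We first record that the relaxation is exact. The rounding argument is that
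of~\cite{LLNZ}, and our proof of the main result does not use it.

\begin{theorem}\label{thm:relax}
\textnormal{(a)} If $(Z^*,H^*)$ solves~\eqref{CP} globally, then
$(\lceil Z^*\rceil,H^*)$ solves \textnormal{(MIP)} globally.

\textnormal{(b)} Every global minimizer of \textnormal{(MIP)} is one
of~\eqref{CP}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}(a), $g_{ij}(H^*)=0$ wherever $0<Z^*_{ij}<1$, so rounding up
leaves $f$ unchanged. This proves (a). Since~\eqref{CP} has a minimizer by
compactness, the two optimal values agree, which proves (b).
\end{proof}

The next two theorems form the main result.

\begin{theorem}\label{thm:upper}
Suppose that $d\ge n-\rk\LL(A)$, and let $(Z^*,H^*)$ be a global minimizer
of~\eqref{CP}. Then precisely one of the following holds:

\textnormal{(a)} $\rk\LL(A\circ Z^*)>n-d$;

\textnormal{(b)} $\rk\LL(A\circ Z^*)=n-d$, and $Z^*$ is binary.
\end{theorem}

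\begin{proof}
The two conditions exclude each other. Suppose that both fail, so that
$c(Z^*)\ge d$ by~\eqref{eq:rank}. We raise one entry $Z^*_{ij}=Z^*_{ji}<1$ to
$1$ so as to obtain $Z\in\cZ$ with $c(Z)\ge d$. If $Z^*$ has a fractional
entry, we raise that entry, and the graph does not change. Otherwise
$c(Z^*)>d\ge c(A)$, so some edge of $A$ is missing; we restore it and lose at
most one component. Let the columns of $H$ be the normalized indicator vectors
of $d$ components of $Z$. Then $H\in\cH$, and~\eqref{eq:quad} gives
\[
f(Z,H)=-\beta\tr(\bar AZ)<-\beta\tr(\bar AZ^*)\le f(Z^*,H^*),
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:beta}
Suppose that $d\ge n-\rk\LL(A)$, and let $(Z^*,H^*)$ be a global minimizer
of~\eqref{CP}.

\textnormal{(a)} If $\beta>1$, then $Z^*=\sign(A)$.

\textnormal{(b)} If $\beta<\overline\beta:=1/(2pn^3)$, then
$\rk\LL(A\circ Z^*)=n-d$, and $Z^*$ is binary.
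\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem} with $H=H^*$.

(a) On every edge of $A$ we have $g_{ij}\le(1-\beta)A_{ij}<0$, and hence
$Z^*_{ij}=1$.

(b) By Theorem~\ref{thm:upper} and~\eqref{eq:rank}, it suffices to rule out
$c(Z^*)<d$. In that case, choose a root $r$ in each component of $Z^*$. There
are fewer than $d$ roots, so some unit vector $v\in\R^d$ is orthogonal to all
their rows $h_r$. Every edge of $Z^*$ has $A_{ij}>0$ and $g_{ij}\le0$, and so
has length at most $\sqrt{2\beta p}$. Each vertex $i$ is joined to its root $r$
by a path of fewer than $n$ such edges, whence
$|v^\top h_i|=|v^\top(h_i-h_r)|\le n\sqrt{2\beta p}$. Therefore
\[
1=\|H^*v\|^2=\sum_{i=1}^n(v^\top h_i)^2\le2\beta pn^3<1,
\]
a contradiction.
\end{proof}

\begin{remark}
\textnormal{(a)} The comparison of objective values in the proof of
Theorem~\ref{thm:upper} also appears in~\cite[Appendix B]{LLNZ}. There, a
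chain of graphs is built to find a competitor with exactly $d$ components.
Asking only for at least $d$ components makes the chain unnecessary.

\textnormal{(b)} Theorem~2.4 of~\cite{LLNZ} assumes $d<n$ and asserts that some
$\overline\beta>0$ exists. The value constructed in its proof is a minimum
over subgraphs. Taking a subgraph with the single edge $(i,j)$, $i\ne j$,
shows that this value is at most $2A_{ij}/(p\sum_{k,l}A_{kl})$, so one weak
similarity can make it arbitrarily small. Our value depends only on $n$ and
$p$. We do not claim that it is the larger of the two for every $A$.
\end{remark}

The must-link guarantee follows from the same inequality as
Theorem~\ref{thm:beta}(a).

\begin{theorem}\label{thm:link}
Suppose that $\beta p>1$ and
$0\le\epsilon<2(\beta p-1)\min_{(i,j)\in\cJ}A_{ij}$. Let $Z^*\in\cZ$ be binary
and let $H^*\in\cH$. If
$f(Z^*,H^*)\le\min_{Z\in\cZ}f(Z,H^*)+\epsilon$, then $Z^*_{ij}=1$ on $\cJ$.
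\end{theorem}

\begin{proof}
If $Z^*_{ij}=0$ for some $(i,j)\in\cJ$, then restoring this edge lowers $f$ by
$-2g_{ij}\ge2(\beta p-1)A_{ij}>\epsilon$, by~\eqref{eq:edge} and
Lemma~\ref{lem}(b). This contradicts the hypothesis.
\end{proof}

\begin{remark}\label{rem:sharp}
The hypotheses of~\cite[Theorem 2.5]{LLNZ}, namely $\beta p>2$ and
$\epsilon<2\min_{\cJ}A_{ij}$, imply ours. The bound $\|h_i-h_j\|^2\le2$ and the
change of one edge are taken from that proof; identity~\eqref{eq:edge} replaces
its computation of the gradient through the adjoint of $\LL$.

The constant $1$ is sharp in Theorems~\ref{thm:beta}(a) and~\ref{thm:link}.
Take $n=4$ and $d=3$, and let $A$ consist of the edges $(1,2)$ and $(3,4)$,
both of weight $1$ and both in $\cJ$. Here $HH^\top=I_4-uu^\top$ for an
arbitrary unit vector $u$, so the minimum of $\tr(H^\top LH)$ is
$\tr L-\lambda_{\max}(L)$ for symmetric $L$. Keeping zero, one, or two edges
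therefore gives $\min_Hf=0$, $-2\beta p$, or $2-4\beta p$, respectively. By
Theorem~\ref{thm:relax}, whenever $\beta p\le1$, some global minimizer
of~\eqref{CP} separates a must-link pair. The case $p=1$ gives the claim about
Theorem~\ref{thm:beta}(a).
\end{remark}

\section{The block coordinate descent algorithm for solving (CP)}
\label{sec:alg}
In this section, we recall Algorithm~1 of~\cite{LLNZ} and prove its finite
termination by a single argument for all tolerances $\epsilon\ge0$.

\subsection{Algorithm framework}
Write $\phi(Z)=\min_{H\in\cH}f(Z,H)$. Starting from a binary $Z^{(0)}\in\cZ$
and from $H^{(0)}\in\cH$, iteration $t=0,1,\dots$ consists of three steps.
\begin{enumerate}
\item Set $Z^{(t+1)}_{ij}$ to $0$, $Z^{(t)}_{ij}$, or $1$ according as
$g_{ij}(H^{(t)})$ is positive, zero, or negative.
\item If $f(Z^{(t)},H^{(t)})-f(Z^{(t+1)},H^{(t)})\le\epsilon$, stop and return
$(Z^{(t)},H^{(t)})$.
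\item Choose $H^{(t+1)}\in\cH$ with
$f(Z^{(t+1)},H^{(t+1)})\le\phi(Z^{(t+1)})+\epsilon$.
\end{enumerate}
The matrix $G^{(t)}$ used for Step~1 in~\cite{LLNZ} equals $2g(H^{(t)})$. Every
$Z^{(t+1)}$ is a binary element of $\cZ$, and it minimizes $f(\cdot,H^{(t)})$
by Lemma~\ref{lem}(a). In~\cite{LLNZ}, Step~3 is also required not to increase
$f$. We do not need this requirement.

\subsection{Convergence analysis}
We use the following notion from~\cite{LLNZ}.

\begin{definition}\label{def}
A pair $(Z^*,H^*)\in\cZ\times\cH$ with $Z^*$ binary is a blockwise
$\epsilon$-minimizer if
\[
f(Z^*,H^*)\le\min_{Z\in\cZ}f(Z,H^*)+\epsilon
\quad\text{and}\quad
f(Z^*,H^*)\le\phi(Z^*)+\epsilon .
\]
\end{definition}

\begin{theorem}\label{thm:alg}
For any $\epsilon\ge0$, the algorithm has the following properties.

\textnormal{(a)} If $Z^{(t+1)}\ne Z^{(t)}$, then
$f(Z^{(t+1)},H^{(t)})<f(Z^{(t)},H^{(t)})$.

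\textnormal{(b)} It stops at some finite iteration $T$. Its output is a
blockwise $\epsilon$-minimizer, provided that $T\ge1$ or
$f(Z^{(0)},H^{(0)})\le\phi(Z^{(0)})+\epsilon$.
\end{theorem}

\begin{proof}
(a) Each entry changed in Step~1 strictly lowers its term in~\eqref{eq:edge}.

(b) If iteration $t\ge1$ does not stop, then Step~2 and the preceding Step~3
give
\[
\phi(Z^{(t+1)})\le f(Z^{(t+1)},H^{(t)})<f(Z^{(t)},H^{(t)})-\epsilon
\le\phi(Z^{(t)}).
\]
There are finitely many binary matrices, so this cannot continue forever. At
termination, the stopping test is the first inequality of
Definition~\ref{def}. The second comes from Step~3 if $T\ge1$, and from the
proviso if $T=0$.
\end{proof}

\begin{remark}\label{rem:init}
Part (a) is proved as in~\cite{LLNZ}. For part (b), that paper uses finiteness
when $\epsilon=0$ and a separate boundedness argument when $\epsilon>0$. It
does not state the proviso, but uses it when it applies the accuracy condition
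of Step~3 to the output. The proviso cannot be dropped. On the graph of
Remark~\ref{rem:sharp}, take $\beta>1$, $\epsilon<1$, and $Z^{(0)}=\sign(A)$,
and let $H^{(0)}$ consist of the first three columns of $I_4$. The algorithm
stops at $T=0$ with $\tr((H^{(0)})^\top\LL(A)H^{(0)})=3$, whereas the minimum
over $\cH$ is $2$.
\end{remark}

The arguments based on edge lengths use optimality in $Z$ only, so they apply
to the iterates as well.

\begin{proposition}
Let $Z^{(t)}$, $t\ge1$, be generated by the algorithm. If $\beta p>1$, then
$Z^{(t)}_{ij}=1$ on $\cJ$. If $\beta<1/(2pn^3)$, then $c(Z^{(t)})\ge d$.
\end{proposition}

\begin{proof}
The matrix $Z^{(t)}$ minimizes $f(\cdot,H^{(t-1)})$. The first claim is thus
Theorem~\ref{thm:link} with tolerance $0$. For the second, the argument that
rules out $c(Z^*)<d$ in Theorem~\ref{thm:beta}(b) applies unchanged to
$(Z^{(t)},H^{(t-1)})$.
\end{proof}

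\section{Conclusions and discussions}\label{sec:end}
We have derived the description of the global minimizers of~\eqref{CP} from
the quadratic form of the Laplacian, the restoration of one edge, and a
dimension count. The proof gives a threshold for obtaining exactly $d$ clusters
that does not depend on the similarities. The same formula for the objective
gives the sharp condition for the must-link constraints.

We have chosen the constant $1/(2pn^3)$ for brevity and have not tried to
optimize it. Neither our analysis nor that of~\cite{LLNZ} explains why
intermediate values of $\beta$ often recover the ideal number of clusters in
the experiments reported there.

\end{document}
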